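# A Short Proof of the Query Allocation Dichotomy in Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A zeroth-order (ZO) method with a fixed query budget can take many cheap steps or a few accurate ones. Lin, Song and Xu (2025) showed that the better choice depends on how queries are combined: averaging (ZO-Avg) favors one query per step, while projection (ZO-Align) favors full blocks. Their dichotomy consists of eight theorems, each with its own proof.

We give one short proof. After rescaling, either estimator has the mean and mean-square length of a gradient step that is taken with probability $p$ and otherwise skipped. All eight rates then follow from two recursions, four of them with better constants. The strongly convex allocation problem reduces to Bernoulli's inequality. The six deterministic theorems are recovered in full. The two stochastic theorems are recovered under two conditions that the original proofs use but the statements omit, and we show that they are false if either condition is dropped.

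## 1. Introduction

Zeroth-order methods estimate a gradient from function values along random directions. More directions give a better estimate, but leave fewer steps within a given budget. Lin, Song and Xu (2025), henceforth LSX, call this the *multi-query paradox*.

Their main result, Theorems 4.2–4.7, 4.10 and 4.11, treats two estimators in four settings: strongly convex, convex, non-convex and stochastic convex. Each theorem gives a convergence bound for arbitrary block sizes and identifies the block sizes that minimize it. For ZO-Avg the answer is one query per step. For ZO-Align, full blocks are best or tied for best.

Two questions guide our proof. (1) Which property of an estimator determines its rates? (2) Why does that property produce opposite allocations? One number answers both. In dimension $d$, a block of $q$ queries is worth a fraction $p$ of a gradient step, where $p=q/(q+d+1)$ for ZO-Avg and $p=q/d$ for ZO-Align.

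Our contributions are the following.

- **One analysis for both estimators.** A trace computation reduces both to an ordinary gradient step. No covariance matrix or estimation error is computed.
- **One argument for the convex and stochastic cases.** Bounding the objective at a single test point replaces the co-coercivity inequality, the gradient second-moment lemma and the separate mixed potential that LSX use.
- **Direct allocation proofs.** Bernoulli's inequality replaces the Jensen and extreme-point arguments. It also closes a gap in the proof of LSX's Theorem 4.2.
- **The scope of the stochastic theorems.** LSX's proofs use convexity of each sampled function and assume that the initial-distance term dominates. Counterexamples show that neither condition can be omitted.

The whole proof is in Appendix A and uses no result of LSX.

## 2. Related Work

**Random-direction methods.** Nesterov and Spokoiny (2017) analyze single Gaussian directions, and Duchi et al. (2015) study averages over several directions. Up to scaling, idealized ZO-Align is the stochastic subspace descent of Kozak et al. (2021). Rando et al. (2022) treat orthogonal directions for stochastic objectives. Guillaume and Chhor (2026) study the related choice of data batch size.

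**Unified analyses.** The closest work is that of Omiya et al. (2026), who handle Gaussian and projection sketches together through moment conditions. Their constant $\omega$ is our $1/p$. They consider deterministic convex and strongly convex problems with a fixed block size, and optimize that size for an accelerated method. Szlendak et al. (2023) describe three deterministic settings for coordinate sketches by a single constant.

The usual route to convex rates bounds the squared gradient by the optimality gap (Gower et al., 2019; Szlendak et al., 2023; LSX, Lemma 4.9). That route gives nothing at the full step $1/L$, so LSX need a second argument for the deterministic convex case. Our proof needs neither argument. We know of no proof of the whole dichotomy other than that of LSX.

**Borrowed ideas.** Rescaling an unbiased estimator by its second moment is standard in gradient compression (Beznosikov et al., 2023). Identities like (3) are familiar for random coordinate updates (Richtárik and Takáč, 2016). The linear-rate argument is Polyak's (1963). Estimates like Lemma 3.2 are known in sharp analyses of stochastic gradient descent (Taylor and Bach, 2019; Cortild et al., 2025), and our test point adapts the textbook proof of co-coercivity (Nesterov, 2004, Theorem 2.1.5). Our contribution is the short route from these ideas to the dichotomy.

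## 3. ZO Estimators: From Two Methods to One

### 3.1 Preliminaries

A function $h:\mathbb R^d\to\mathbb R$ is $L$-smooth if its gradient is $L$-Lipschitz. Integrating along a segment gives

$$h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{1}$$

Let $U=[u_1,\dots,u_q]$ have independent $\mathcal N(0,I_d)$ columns, where $1\le q\le d$. As in LSX, the finite-difference radius tends to zero, so each query returns an exact directional derivative. The two estimates of a gradient $g$ are

$$\hat g_{\rm AVG}=\tfrac1q UU^\top g,\qquad \hat g_{\rm ALG}=U(U^\top U)^{-1}U^\top g.$$

### 3.2 A Common Normalization

Write the update $x-\eta\hat g$ as $x-sMg$, according to this table.

| Estimator | $M$ | $p=p(q)$ | Step size $\eta$ |
|---|---|---|---|
| ZO-Avg | $UU^\top/(q+d+1)$ | $q/(q+d+1)$ | $ps$ |
| ZO-Align | $U(U^\top U)^{-1}U^\top$ | $q/d$ | $s$ |

Both deterministic step sizes of LSX become $s=1/L$.

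**Lemma 3.1.** *For either estimator,*

$$\mathbb E M=\mathbb E M^2=pI. \tag{2}$$

*Hence, for fixed $x,g,s$ and any quadratic of the form $Q(y)=a+\langle b,y\rangle+c\|y\|^2$,*

$$\mathbb E\,Q(x-sMg)=(1-p)\,Q(x)+p\,Q(x-sg). \tag{3}$$

*Proof.* See Appendix A.1.

Measured by such a quadratic, a ZO step is a gradient step taken with probability $p$.

### 3.3 One Gradient Step

It remains to estimate the ordinary step $x-sg$. The next lemma covers exact and sampled gradients together.

**Lemma 3.2.** *Let $h$ be convex and differentiable and satisfy (1). Put $g=\nabla h(x)$ and $b=\nabla h(z)$. Suppose that $0<s\le 1/(2L)$, or that $b=0$ and $0<s\le 1/L$. Then*

$$\|x-sg-z\|^2\le\|x-z\|^2-2s\big(h(x)-h(z)\big)+2s^2\|b\|^2.$$

*Proof.* See Appendix A.2.

## 4. Query Allocation Dichotomy

### 4.1 Query Allocation Problem

An *allocation* of a budget $K$ is a deterministic sequence $q_0,\dots,q_{T-1}\in\{1,\dots,d\}$ with $T\ge1$ and $\sum_tq_t\le K$. The *single-query allocation* has $q_t=1$ and $T=K$. The *full-block allocation* has $q_t=d$ and $T=K/d$. Whenever we refer to the latter we assume, as LSX do, that $d$ divides $K$.

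Starting from a fixed $x_0$, the algorithm draws fresh directions at each step and sets

$$x_{t+1}=x_t-s_tM_tg_t.$$

In the **deterministic setting**, $f$ is $L$-smooth with finite infimum $f^*$, $g_t=\nabla f(x_t)$ and $s_t=1/L$.

In the **stochastic setting**, $f=\mathbb E_\xi F(\cdot,\xi)$ has a minimizer $x^*$ with value $f^*$. Each $F(\cdot,\xi)$ is convex and $L$-smooth, and $\mathbb E\|\nabla F(x^*,\xi)\|^2\le\sigma^2$. Here $g_t=\nabla F(x_t,\xi_t)$, where $\xi_t$ is independent of the directions and of the past. The steps $s_t\in(0,1/(2L)]$ are deterministic.

We write

$$p_t=p(q_t),\qquad P=\sum_{t<T}p_t,\qquad \Pi_\kappa=\prod_{t<T}(1-\kappa p_t),\qquad \delta_t=\mathbb Ef(x_t)-f^*.$$

When a minimizer $x^*$ is given, $R=\|x_0-x^*\|$.

### 4.2 Convergence Rates

**Theorem 4.1.** *The following bounds hold for either estimator and every allocation. Parts (a)–(c) concern the deterministic setting.*

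**(a) Strongly convex case.** *If $f$ is $\gamma$-strongly convex, then*
$$\delta_T\le\Pi_{\gamma/L}\,\delta_0.$$

**(b) Convex case.** *If $f$ is convex with a minimizer $x^*$, then*
$$\delta_T\le \frac{LR^2}{2P}.$$

**(c) Non-convex case.** *With no convexity assumption,*
$$\min_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2L\delta_0}{P}.$$

**(d) Stochastic case.** *Let $\bar x_T$ be the average of $x_0,\dots,x_{T-1}$ with weights proportional to $p_ts_t$. Then*
$$\mathbb Ef(\bar x_T)-f^*\le B:=\frac{R^2+2\sigma^2\sum_tp_ts_t^2}{2\sum_tp_ts_t}.$$

*Proof.* See Appendix A.3.

Substituting the two rows of the table gives the eight rates of LSX:

- Part (a) is the bound in their Theorems 4.2 and 4.3.
- Part (b) improves the bound $(LR^2+2\delta_0)/(2P)$ in their Theorems 4.4 and 4.5.
- Part (c) is the bound in their Theorems 4.6 and 4.7.
- Their Theorems 4.10 and 4.11 use $\eta_t=\eta_0/\sqrt{t+1}$, with $\eta_0\le1/(4L(d+2))$ for ZO-Avg and $\eta_0\le1/(4L)$ for ZO-Align. In both cases $s_t\le1/(4L)$, using $p_t\ge1/(d+2)$ for ZO-Avg. Part (d) therefore applies, with the same averaged iterate. Their bound is $2B$.

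### 4.3 Optimal Query Allocation

As in LSX, an allocation is called optimal if it minimizes the bound. In the deterministic setting we must therefore maximize $P$ or minimize $\Pi_{\gamma/L}$.

**Theorem 4.2.** *Let $0<\kappa\le1$. Every allocation satisfies the following.*

**(ZO-Avg)**
$$P\le \frac K{d+2},\qquad \Pi_\kappa\ge\Big(1-\frac\kappa{d+2}\Big)^K.$$
*Each bound is attained by the single-query allocation and by no other.*

**(ZO-Align)**
$$P\le\frac Kd,\qquad \Pi_\kappa\ge(1-\kappa)^{K/d}.$$
*Every allocation that spends the whole budget attains the first bound. The full-block allocation attains both.*

*Proof.* See Appendix A.4.

Theorems 4.1 and 4.2 contain every assertion of LSX's six deterministic theorems. For ZO-Avg, LSX treat minimizing $\Pi_\kappa$ as equivalent to maximizing $P$. This is not valid in general: for ZO-Align, allocations with equal $P$ can have different $\Pi_\kappa$. Our proof bounds the product directly.

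**Theorem 4.3.** *In the stochastic setting, let $R>0$. Consider the single-query allocation for ZO-Avg and the full-block allocation for ZO-Align.*

1. *Under the schedule $\eta_t=\eta_0/\sqrt{t+1}$, these allocations uniquely minimize the initial-distance term $R^2/(2\sum_tp_ts_t)$. They uniquely minimize $B$ whenever $\sigma$ is below a positive threshold depending on $d,K,R,\eta_0$.*
2. *If the steps $s_t\in(0,1/(2L)]$ are optimized too, these allocations minimize $B$ for every $\sigma$. For ZO-Align, all allocations that spend the whole budget then tie.*

*Proof.* See Appendix A.5.

Part 1 is the regime treated in LSX's proofs. Part 2 removes the restriction on the noise by freeing the step sizes.

### 4.4 Scope of the Dichotomy

The results of this subsection are not needed for the proof above. The first shows why the stochastic theorems must carry the conditions we have stated.

**Proposition 4.4.**

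1. *Fix $d\ge2$, $\sigma>0$, $R$ and an admissible $\eta_0$, and let $\eta_t=\eta_0/\sqrt{t+1}$. For all large multiples $K$ of $d$, full blocks give ZO-Avg a smaller $B$ than single queries do, and single queries give ZO-Align a smaller $B$ than full blocks do. Thus the allocation claims of LSX's Theorems 4.10 and 4.11 do not hold unconditionally.*
2. *The rate bounds of those two theorems can fail if $f$ is convex but the $L$-smooth functions $F(\cdot,\xi)$ are not.*

*Proof.* See Appendix B.1.

In the strongly convex case, by contrast, the dichotomy extends from upper bounds to the exact worst-case distance.

**Corollary 4.5.** *In the deterministic setting, let $\kappa=\gamma/L\in(0,1)$. Over all $L$-smooth, $\gamma$-strongly convex $f$ and all $x_0\ne x^*$,*

$$\max\frac{\mathbb E\|x_T-x^*\|^2}{\|x_0-x^*\|^2}=\Pi_{\kappa(2-\kappa)}.$$

*By Theorem 4.2, this is minimized by single queries for ZO-Avg and by full blocks for ZO-Align.*

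*Proof.* See Appendix B.2.

## 5. Conclusions

The rates of ZO-Avg and ZO-Align are those of a gradient method that takes each step with probability $p(q)$. Under averaging, $p(q)$ grows so slowly that $q$ single-query steps beat one block of size $q$. Under projection it grows linearly, so block size does not affect the sum $P$, and full blocks minimize the product $\Pi_\kappa$. With noise, the same allocations remain optimal if the noise is small or the steps are tuned.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

For orthogonal $O$, replacing $U$ by $OU$ preserves its law and turns $M$ into $OMO^\top$. So $\mathbb EM$ and $\mathbb EM^2$ are multiples of $I$, and it suffices to show that both have trace $dp$.

For ZO-Align, $M^2=M$ has trace $q$. For ZO-Avg, $\mathbb E\operatorname{tr}(UU^\top)=qd$ and

$$\mathbb E\operatorname{tr}\big((UU^\top)^2\big)=\sum_{i,j}\mathbb E\langle u_i,u_j\rangle^2=qd(d+2)+q(q-1)d=qd(q+d+1),$$

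where we used $\mathbb E\|u_i\|^4=3d+d(d-1)$. This proves (2).

Since $M$ is symmetric, $\mathbb EMg=pg$ and $\mathbb E\|Mg\|^2=p\|g\|^2$. The increment $Q(x-v)-Q(x)$ is linear in the pair $(v,\|v\|^2)$. Its mean at $v=sMg$ is therefore $p$ times its value at $v=sg$, which is (3). ∎

### A.2 Proof of Lemma 3.2

Bound $h(z+sg)$ from below by convexity at $x$, and from above by (1) at $z$:

$$\begin{aligned}h(x)+\langle g,z+sg-x\rangle&\le h(z)+s\langle b,g\rangle+\tfrac{Ls^2}{2}\|g\|^2\\&\le h(z)+s\|b\|^2+\tfrac s2\|g\|^2.\end{aligned}$$

The second inequality is immediate if $b=0$ and $Ls\le1$. If $Ls\le\frac12$, it follows from $\langle b,g\rangle\le\|b\|^2+\frac14\|g\|^2$. Multiplying by $2s$ and rearranging gives

$$-2s\langle g,x-z\rangle+s^2\|g\|^2\le-2s\big(h(x)-h(z)\big)+2s^2\|b\|^2.$$

Add $\|x-z\|^2$ to both sides. ∎

### A.3 Proof of Theorem 4.1

Gradients grow at most linearly, and $M_t$ is independent of $g_t$. By induction the iterates are square integrable, so all expectations below are finite.

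**Function values.** In the deterministic setting, condition on $x_t$ and apply (3) to the upper bound $Q(y)=f(x_t)+\langle g_t,y-x_t\rangle+\frac L2\|y-x_t\|^2$ on $f$. Since $Q(x_t)=f(x_t)$ and $Q(x_t-g_t/L)=f(x_t)-\|g_t\|^2/(2L)$,

$$\delta_{t+1}\le\delta_t-\frac{p_t}{2L}\,\mathbb E\|g_t\|^2. \tag{4}$$

Summing gives $\sum_tp_t\mathbb E\|g_t\|^2\le2L\delta_0$, which proves (c). If $f$ is $\gamma$-strongly convex, then

$$f^*\ge\min_v\Big\{f(x_t)+\langle g_t,v\rangle+\frac\gamma2\|v\|^2\Big\}=f(x_t)-\frac{\|g_t\|^2}{2\gamma}.$$

So (4) gives $\delta_{t+1}\le(1-\gamma p_t/L)\delta_t$, which proves (a).

**Distances.** For (b), take $h=f$ and $\sigma=0$, noting that $\nabla f(x^*)=0$. For (d), take $h=F(\cdot,\xi_t)$. In both cases $\mathbb E[h(x_t)-h(x^*)]=\delta_t$. Given $x_t$ and $h$, apply (3) to $Q(y)=\|y-x^*\|^2$, and then Lemma 3.2 with $z=x^*$. Taking expectations,

$$\mathbb E\|x_{t+1}-x^*\|^2\le\mathbb E\|x_t-x^*\|^2-2p_ts_t\delta_t+2p_ts_t^2\sigma^2. \tag{5}$$

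Summing gives

$$2\sum_tp_ts_t\delta_t\le R^2+2\sigma^2\sum_tp_ts_t^2.$$

Convexity of $f$ now proves (d). For (b), we have $\delta_t\ge\delta_T$ by (4), so the left side is at least $2P\delta_T/L$. ∎

### A.4 Proof of Theorem 4.2

**ZO-Avg.** Put $n=d+2$. Then $p(q)=q/(n+q-1)\le q/n$. Using $\kappa\le1$ and then Bernoulli's inequality,

$$1-\kappa p(q)\ge1-\frac{\kappa q}{n+\kappa(q-1)}=\Big(1+\frac{q\kappa}{n-\kappa}\Big)^{-1}\ge\Big(1+\frac{\kappa}{n-\kappa}\Big)^{-q}=\Big(1-\frac\kappa n\Big)^q.$$

The bounds on $p(q)$ and on $1-\kappa p(q)$ are equalities for $q=1$ and are strict for $q\ge2$.

**ZO-Align.** Here $p(q)=q/d$. Bernoulli's inequality with exponent $q/d\le1$ gives

$$1-\kappa p(q)\ge(1-\kappa)^{q/d},$$

with equality for $q=d$.

In each case, add the values of $p(q_t)$, multiply the factors $1-\kappa p(q_t)$, and use $\sum_tq_t\le K$. ∎

### A.5 Proof of Theorem 4.3

Put $W=\sum_tp_ts_t$.

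**Part 1.** For ZO-Avg, $W=\sum_{t<T}\eta_t$ is largest exactly when $T=K$. For ZO-Align, each query made at iteration $t$ adds $\eta_t/d$ to $W$. This amount is positive and strictly decreasing in $t$, so $W$ is largest exactly when the first $K/d$ iterations are full.

These allocations are thus the unique minimizers of $B$ at $\sigma=0$. There are finitely many allocations and $B$ is continuous in $\sigma$, so they remain the unique minimizers for small $\sigma$.

**Part 2.** Let $s=W/P\in(0,1/(2L)]$. By Cauchy–Schwarz, $\sum_tp_ts_t^2\ge Ps^2$. Hence

$$B\ge\frac{R^2}{2Ps}+\sigma^2s,$$

with equality for constant steps. For each $s$ the right side decreases in $P$. It is therefore optimal to maximize $P$, and Theorem 4.2 identifies the maximizers. ∎

## Appendix B. Proofs for Section 4.4

### B.1 Proof of Proposition 4.4

**Part 1.** Take a constant block size $q\in\{1,d\}$ and $T=K/q$. As $K\to\infty$, we have $\sum_{t<T}(t+1)^{-1}\sim\log K$ and $\sum_{t<T}(t+1)^{-1/2}\sim2\sqrt{K/q}$. Therefore

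$$\frac{2\sqrt K}{\eta_0\sigma^2\log K}\,B\longrightarrow\begin{cases}(q+d+1)/\sqrt q&\text{for ZO-Avg},\\ \sqrt q&\text{for ZO-Align}.\end{cases}$$

On $[1,d]$ the first expression is strictly decreasing in $q$, and the second is strictly increasing. The same comparison holds for LSX's bound $2B$.

**Part 2.** Take $d=L=x_0=1$ and $\eta_0=1/12$, which is admissible for both estimators. Let $T$ be large enough that $A=\sum_{t<T}\eta_t\ge1$, and put $w_t=\eta_t/A$. Let $F(x,\xi)=\xi x^2/2$, where $\xi\in\{-1,1\}$ has mean $1/A$.

Then $f(x)=x^2/(2A)$ is convex, $x^*=0$, $\sigma=0$ and $\bar x_T=\sum_tw_tx_t$. Both of LSX's bounds would give $\mathbb E\bar x_T^2\le2$.

The iteration is $x_{t+1}=(1-\eta_t\xi_tv_t)x_t$, where $v_t=1$ for ZO-Align and $v_t$ is the square of a standard Gaussian for ZO-Avg. These factors are independent. Each has mean $1-w_t\ge0$ and second moment at least $1-2w_t+\eta_t^2$. In particular, $\mathbb E[x_ix_j]\ge0$ for all $i,j<T$.

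Fix $m<T$ and write $\sum_{m\le t<T}w_tx_t=x_mY$, where $Y$ depends only on the factors with index at least $m$. Telescoping gives

$$\mathbb EY=\sum_{m\le t<T}w_t\prod_{m\le j<t}(1-w_j)=1-\prod_{m\le t<T}(1-w_t)\ge1-\exp\Big(-\sum_{m\le t<T}w_t\Big).$$

Dropping nonnegative terms and using independence, $\mathbb E\bar x_T^2\ge\mathbb E[x_m^2Y^2]\ge(\mathbb EY)^2\,\mathbb Ex_m^2$. As $T\to\infty$, each $w_t$ with $t<m$ tends to zero. Hence

$$\liminf_{T\to\infty}\mathbb E\bar x_T^2\ge(1-e^{-1})^2\prod_{t<m}(1+\eta_t^2).$$

Since $\sum_t\eta_t^2=\infty$, the right side exceeds $2$ for large $m$. Both bounds therefore fail for large $T$. ∎

### B.2 Proof of Corollary 4.5

The function $h(x)=f(x)-\frac\gamma2\|x-x^*\|^2$ is convex, is minimized at $x^*$, and satisfies (1) with constant $L-\gamma$. Apply Lemma 3.2 with $z=x^*$ and $s=1/(L-\gamma)$ to get $\|x-s\nabla h(x)-x^*\|\le\|x-x^*\|$. Multiplying by $1-\kappa$ gives

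$$\|x-\nabla f(x)/L-x^*\|\le(1-\kappa)\|x-x^*\|,$$

with equality for $f(x)=\frac\gamma2\|x\|^2$. By (3), step $t$ multiplies the mean squared distance by at most

$$1-p_t+p_t(1-\kappa)^2=1-\kappa(2-\kappa)p_t,$$

with equality for the same function. ∎
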